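\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\CS}{CS}
\DeclareMathOperator{\TS}{TS}
\DeclareMathOperator{\FB}{FB}

\title{Learning without Data: The Value of Segmentation under Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can be gained by giving a seller data about consumers, once what
consumers learn can be designed? We study this question in the
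Mussa--Rosen model, for every bounded prior and every convex production
cost, with the seller's ties resolved in buyers' favor. Take any joint
policy of private learning and public market segmentation. There is one
learning policy that leaves the seller uninformed and yields at least half
of its consumer surplus, half of its total surplus, and a quarter of its
profit, at all cost functions simultaneously. The last two constants are
best possible. For a given cost function, two segments assigned
independently of valuations give both sides at least a fraction
$\kappa=\max_{w>0}(1-e^{-w})^2/w\approx0.407$ of their payoffs under the
joint policy, and $\kappa$ is best possible. In particular, a seller who
controls only what buyers learn can earn a fraction $\kappa$ of first-best
surplus. This profit guarantee extends to many buyers with independent
valuations, downward-closed feasibility constraints, and supermodular
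costs. The best constant for consumer surplus alone remains open.
\end{abstract}

\section{Introduction}

An intermediary between consumers and a firm can inform either side. It
can help consumers find out what a product is worth to them, and it can
pass data about consumers to the firm. Privacy rules restrict the second
activity and leave the first in place. Their cost therefore depends on how
much of what can be done with data can also be done with learning alone.

Consider a marketplace that advises small businesses on which tier of a
software product they need. If it may also sort them into groups, it can
form one group for which a cheap entry tier is profitable, another for
which an intermediate tier is, and so on. If it may not, all tiers are
priced against one demand curve. Advice that makes one tier cheap may then
make another disappear. How much surplus can be lost when the seller has
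to remain uninformed?

For a single good sold at a posted price, nothing is lost.
\citet{KZ} show that every payoff pair attainable when the buyer is better
informed than the seller is attainable with an uninformed seller.
\citet{Kyr} shows that this fails when the seller screens with a menu of
qualities. Segmentation can then raise both consumer surplus and profit
above their levels under buyer-optimal learning, and a prior with $N$
valuations can require $N$ segments. The gains in that paper's numerical
example are about $2.8$ percent. Its analysis leaves open whether they
stay bounded as valuations and products become richer. We show that they
do, and we find the exact worst case over all attainable payoff pairs.

Our setting is that of \citet{Kyr}, without its restrictions to finite
priors and to smooth costs satisfying a curvature condition. A buyer's
utility is linear in her valuation for quality, which has an arbitrary
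prior on $[0,1]$. The seller has an arbitrary convex cost and resolves
ties in buyers' favor. A \emph{joint policy} specifies a public
segmentation and private learning within each segment. We compare joint
policies with policies that tell the seller nothing about valuations.

Our first construction replaces a joint policy by a single market. It
keeps at least half of consumer surplus, half of total surplus, and a
quarter of profit. The learning policy does not depend on the cost
function, so the designer need not know the seller's technology. For
guarantees of this kind, the constants for total surplus and profit cannot
be improved. It follows that a designer who weights consumers at least as
heavily as the seller can at most double her objective by disclosing data.

Our second construction concerns profit. Full disclosure to the seller
lets it extract the entire first-best surplus. We show that designing the
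buyer's information alone secures a fraction
\begin{equation}\label{eq:kappa}
 \kappa:=\max_{w>0}\frac{(1-e^{-w})^2}{w}\approx0.4073
\end{equation}
of that surplus. No larger fraction is guaranteed, even for finite priors
and power costs. The guarantee also holds with many independent buyers,
under downward-closed feasibility constraints and supermodular costs.

Together, the two constructions bound the whole set of joint payoffs. For
a given technology, any pair of consumer surplus and profit attainable by
a joint policy, once multiplied by $\kappa$, is weakly dominated by a
policy with two segments whose labels are independent of valuations.
Data can therefore expand the Pareto frontier by a factor of at most
$1/\kappa\approx2.455$, and this factor is sharp.

We do not determine the best constant when only consumer surplus matters.
We show that it lies between $1/2$ and $(\sqrt5-1)/2$ if one policy must
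work for all technologies, and between $1/2$ and $6/7$ if the policy may
depend on the technology.

The main methodological difficulty is that single-market payoffs form a
nonconvex set whose optima are known only in special cases. We avoid
solving for these optima. We treat each quality increment as a monopoly
problem with its own marginal cost and construct demand curves that do
well in all these problems at once. The first construction summarizes a
joint policy by one reference demand curve, halves it, and keeps as much
of it as Bayes plausibility permits, working down from the highest price.
Wherever a price cannot be kept, the violated information constraint
shows that buyers already earn enough rent at a higher price. The second
construction partitions valuations by a randomly shifted grid. Its spacing
solves a delay differential equation, which lets us compare every prior
and marginal cost with one exponential benchmark.

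\subsection{Related literature}

The screening model is due to \citet{MR}. For a single good, \citet{BBM}
characterize the effects of segmentation, \citet{RS} those of buyer
learning, and \citet{KZ} those of the two combined. With informed buyers,
\citet{HS} and \citet{BHW} study segmentation when the seller offers
menus, and \citet{DLTZ} when it has a private cost. The closest paper is
\citet{Kyr}, from which we take the comparison between private learning,
state-independent segmentation, and joint design. That paper characterizes
optimal policies and identifies cases in which segmentation helps. We
bound how much it can help. Our reference demand adapts the regularization
of a revenue curve used there, and it summarizes seller optimality across
segments in the spirit of the aggregate constraints in \citet{BHW} and
\citet{Kyr}.

\citet{BHMa} characterize the seller's optimal combination of buyer
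information and menu, and \citet{BPS} compute it approximately. Our profit
result gives the exact worst-case ratio of its value to first-best surplus.
With informed buyers and cost $x^\nu/\nu$, the corresponding guarantee is
$\nu^{-\nu/(\nu-1)}$, which vanishes as $\nu$ grows \citep{BHMb}. In the
auction model of \citet{BP}, \citet{CLWa} obtain a fraction $1-1/e$ of
welfare for a single item. \citet{CLWb} obtain three fifths for a
unit-demand buyer without production costs. We allow convex costs and
general downward-closed constraints, for which our constant is sharp.

Our results also apply to bilateral trade, where \citet{Sch} studies
optimal information. With informed traders, \citet{DMSW} and \citet{LQRW}
bound the share of first-best gains that a mechanism can realize. We
instead fix the seller's posted price as the mechanism and coarsen the
buyer's information.

Finally, the decomposition of a menu into increments is standard
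\citep{Wilson,JM}, and one of our examples uses the distribution of
\citet{CSz}. Two of our constants occur in online scheduling. The factor
four is the optimal ratio for doubling schedules \citep{ZCC}, and our
proof that it is necessary ends with the familiar recurrence from that
problem. The number $2.455$ arises from randomly shifted geometric
rounding \citep{EL}, a device that we also use.

\section{Model}\label{sec:model}

A buyer has a valuation $V$ for quality, drawn from a Borel prior $H$ on
$[0,1]$ with mean $m$. The upper bound of one is a normalization. Her
utility from quality $x\in[0,\bar Q]$ is $Vx$ less her payment, and her
outside option is zero. The seller's profit is the payment less $c(x)$.

\begin{assumption}[Cost]\label{ass:cost}
The function $c:[0,\bar Q]\to\R_+$ is continuous, nondecreasing, and
convex, with $c(0)=0$.
\end{assumption}

A \emph{technology} is a pair $(\bar Q,c)$, with $0<\bar Q<\infty$,
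satisfying Assumption~\ref{ass:cost}. First-best surplus is
$\FB:=\E_H[\max_x\{Vx-c(x)\}]$.

\paragraph{Timing.}
A designer commits to an experiment that generates a public segment label
and a private signal for the buyer. The seller knows the experiment,
sees the label, and posts a profit-maximizing menu for that segment. The
buyer then chooses from that menu, breaking ties in the seller's favor.
Among profit-maximizing menus, the seller selects one that is best for
buyers. This selection is immaterial when $c$ is strictly convex.

\subsection{Feasible learning}

Only the buyer's posterior mean $Y$ affects her choice. For a distribution
$G$ of posterior means, define its \emph{demand} and its \emph{call
function} by
\[
 S_G(p):=G([p,\infty)),\qquad
 C_G(p):=\E_G[(Y-p)_+]=\int_p^\infty S_G(y)\dd y .
\]
Learning can generate $G$ exactly when $G$ is a mean-preserving
contraction of $H$ \citep{Black}. The feasible set is thus
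\[
 \mathcal G(H):=\{G\in\Delta([0,1]):C_G\le C_H\text{ on }[0,1],\ C_G(0)=m\}.
\]

A \emph{joint policy} is a Borel probability measure $\mu$ on
$\Delta([0,1])$ whose \emph{aggregate} $\int G\,\mu(\dd G)$ belongs to
$\mathcal G(H)$. Each $G$ is the posterior distribution in a segment.
Every experiment induces such a measure. Conversely, the designer can
generate the aggregate and then draw the label conditional on $Y$. A
policy is \emph{state-independent} if $\mu(\mathcal G(H))=1$, in which
case the label can be drawn independently of $V$. A \emph{single market}
is one $G\in\mathcal G(H)$.

We write $\CS$, $\Pi$, and $\TS=\CS+\Pi$ for consumer surplus, profit, and
total surplus. Under $\mu$, these are averages across segments. Full
public revelation yields $(\CS,\Pi)=(0,\FB)$. For a profit weight
$\beta\ge0$, let
\[
 W_H(\beta):=\sup_{G\in\mathcal G(H)}\{\CS(G)+\beta\Pi(G)\},\qquad
 W_H^{\mathrm{SD}}(\beta):=\sup_{\mu}\{\CS(\mu)+\beta\Pi(\mu)\},
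\]
where the second supremum is over all joint policies, including
state-dependent ones.

\subsection{Screening by increments}

Suppose one unit with cost $z\ge0$ is sold to buyers distributed according
to $G$. Let $p_G(z)$ be the lowest maximizer of $(p-z)S_G(p)$ over
$p\ge z$. Quantity, profit, consumer surplus, and total surplus at this
price are
\[
 \begin{aligned}
 s_G(z)&:=S_G(p_G(z)), & \pi_G(z)&:=[p_G(z)-z]s_G(z),\\
 u_G(z)&:=C_G(p_G(z)), & t_G(z)&:=u_G(z)+\pi_G(z).
 \end{aligned}
\]
A subscript $\mu$ denotes the average across segments.

\begin{lemma}[Payoffs from increments]\label{lem:increments}
For every technology and every $G\in\Delta([0,1])$,
\[
 \Pi(G)=\int_0^{\bar Q}\pi_G(c'(x))\dd x,\qquad
 \CS(G)=\int_0^{\bar Q}u_G(c'(x))\dd x .
\]
Moreover, $\FB=\int_0^{\bar Q}C_H(c'(x))\dd x$.
\end{lemma}

The linear cost $c(x)=zx$ on $[0,1]$ is itself a technology. A linear
inequality between payoffs therefore holds for all technologies if and
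only if it holds at every marginal cost $z\ge0$.

\section{The Value of Segmentation}\label{sec:value}

Our main comparison holds the prior and the technology fixed. The constant
$\kappa$ is defined in \eqref{eq:kappa}.

\begin{theorem}[The value of state-dependent segmentation]\label{thm:main}
Fix a prior on $[0,1]$ and a technology.
\begin{enumerate}
 \item[(i)] \emph{Attainable payoffs.} For every joint policy $\mu$, some
 state-independent policy with at most two segments yields consumer
 surplus at least $\kappa\CS(\mu)$ and profit at least $\kappa\Pi(\mu)$.
 \item[(ii)] \emph{Weighted objectives.} We have
 $W_H(\beta)\ge\frac12W_H^{\mathrm{SD}}(\beta)$ for $0\le\beta\le1$, and
 $W_H(\beta)\ge\kappa W_H^{\mathrm{SD}}(\beta)$ for every $\beta\ge0$.
\end{enumerate}
No constant larger than $\kappa$ is valid in part (i), or uniformly over
$\beta\ge0$ in part (ii), even when attention is restricted to finite
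priors and costs $c(x)=x^\nu/\nu$ with $\nu\ge2$.
\end{theorem}

There is no comparable bound with the two instruments interchanged. If
the prior is supported on $\{0,1\}$ and buyers know their valuations,
every segmentation leaves them zero surplus. Under quadratic cost and
$0<m<1$, partial learning gives them positive surplus. Segmentation alone
can thus lose all of the consumer surplus available under joint design,
while learning alone loses at most half.

The theorem follows from the two constructions in the next sections. The
first covers weights up to one, and the second covers larger weights.
Assigning buyers at random to the two resulting markets gives part~(i).

\section{One Learning Policy for All Technologies}\label{sec:one}

\subsection{The guarantee}

\begin{theorem}[Replacing segmentation by learning]\label{thm:half}
For every prior on $[0,1]$ and every joint policy $\mu$, there is a
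mean-preserving contraction $G^*$ of its aggregate such that, for every
technology,
\[
 \CS(G^*)\ge\tfrac12\CS(\mu),\qquad
 \TS(G^*)\ge\tfrac12\TS(\mu),\qquad
 \Pi(G^*)\ge\tfrac14\Pi(\mu).
\]
\end{theorem}

The replacement gives the seller no information, and it can be generated
by garbling what buyers knew under $\mu$. Applying it to full public
revelation and linear costs gives a result for bilateral trade.

\begin{corollary}[A seller with a private cost]\label{cor:trade}
For every prior on $[0,1]$, there is a learning policy under which a
seller with any unit cost $z\ge0$, posting its lowest optimal price,
realizes at least half of the first-best gains $\E_H[(V-z)_+]$ and earns
at least a quarter of them.
\end{corollary}

The guarantee holds at each realized cost. The designer needs no prior
over costs and does not intervene in bargaining.

\subsection{The reference demand}\label{subsec:reference}

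Let $b$ be the top of the support of the aggregate. For $s\in[0,1]$ and
$y\in[0,b]$, define
\begin{equation}\label{eq:RD}
 R(s):=\min_{0\le z\le b}\{\pi_\mu(z)+sz\},\qquad
 D(y):=\max\{s\in[0,1]:R(s)\ge sy\}.
\end{equation}
We call $D$ the \emph{reference demand}. At each cost below $b$, a
monopolist facing $D$ would earn the same profit as under $\mu$ and would
be willing to sell the same total quantity. But $D$ lies above aggregate
demand, so learning generally cannot produce it.

We therefore aim for $D/2$. Starting from $b$ and lowering the price, we
add enough buyers to reach $D/2$ whenever the information constraints
permit. Otherwise the price is \emph{blocked} and we leave a gap in the
support. At the lowest prices we switch to $D$ itself, choosing the
switching point to restore the prior mean.

If the price that is optimal against $D$ survives, the seller charges no
more than that price, and all three payoffs are at least half their
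original levels. If it falls in a gap, the seller may move to the top of
the gap. A price is blocked only when the buyers already placed above it
have used up much of the value available under the aggregate. Because we
halved demand, revenue accounts for only a limited part of that value.
The remainder is rent, and a concavity argument shows that it is at least
half of the original consumer surplus.

\subsection{Limits to the guarantee}

\begin{proposition}[Upper bounds on the constants]\label{prop:limits}
Restrict attention to finite priors. Even if only one inequality in
Theorem~\ref{thm:half} is required, its constant cannot exceed
\begin{enumerate}
 \item[(i)] $1/2$ for total surplus,
 \item[(ii)] $1/4$ for profit,
 \item[(iii)] $(\sqrt5-1)/2$ for consumer surplus.
\end{enumerate}
Parts (i) and (ii) hold with $\mu$ equal to full public revelation.
Moreover, for every $r>6/7$, some prior with three valuations and some
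technology satisfy $W_H(0)<rW_H^{\mathrm{SD}}(0)$.
\end{proposition}

In particular, both constants in Corollary~\ref{cor:trade} are sharp. The
example for total surplus has a long sequence of valuations, each much
more common than the one above it. The seller extends trade to the next
valuation early enough only if the share of surplus it captures there is
larger than the share it captures above. A guarantee above one half forces
these shares to grow geometrically, which is impossible.

\section{Surplus Extraction by an Uninformed Seller}\label{sec:profit}

\subsection{A single buyer}

When the technology is known, the profit guarantee rises from one quarter
to $\kappa$.

\begin{theorem}[Profit from private learning]\label{thm:profit}
Fix a prior $H$ on $[0,1]$.
\begin{enumerate}
 \item[(i)] Some state-independent policy $\mu$ satisfies
 $\pi_\mu(z)\ge\kappa C_H(z)$ for every $z\ge0$.
 \item[(ii)] For every technology, some $G\in\mathcal G(H)$ satisfies
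 $\Pi(G)\ge\kappa\FB$.
\end{enumerate}
For every $r>\kappa$, there are a finite prior and a cost $x^\nu/\nu$,
with $\nu\ge2$, for which $\sup_{G\in\mathcal G(H)}\Pi(G)<r\FB$.
\end{theorem}

For a smooth prior, the policy tells the buyer which cell of a random
interval partition contains her valuation. A seller with cost $z$ can
charge the mean valuation of the first cell lying entirely above $z$. It
then earns at least the gains from trade in that cell.

To see where $\kappa$ comes from, suppose that these gains decay
exponentially above $z$ in some coordinate. A randomly shifted cell of
width $w$ then captures a share $(1-e^{-w})^2/w$ on average. For a general
prior, no coordinate makes the decay exponential for all costs at once.
The decay rates are, however, ordered by cost. We choose the coordinate so
that, for each cost, decay is slower than exponential over an initial
distance and faster afterward. At the right distance, both departures
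raise the share captured.

The worst case combines a large exponent $\nu$ with valuations spread over
many orders of magnitude. Such a cost is close to zero on $[0,1]$ and
rises steeply above one, so the product line resembles a single good. For
a single good, an uninformed seller can extract all surplus by letting
buyers learn only whether their valuation exceeds cost. That conclusion is
therefore not robust, uniformly over priors, to small changes in
technology.

\subsection{Many buyers}

Now let $n$ buyers have independent valuations $V_i\sim H_i$ on $[0,1]$.
Each learns privately and independently about her own valuation. The
seller chooses an allocation from a nonempty compact set $X\subset\R_+^n$.
We assume that $X$ is \emph{downward closed}, in the weak sense that
setting any coordinates to zero preserves feasibility. The cost
$c:\R_+^n\to\R_+$ is continuous, nondecreasing, and supermodular, with
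$c(0)=0$. Examples are zero cost, costs that are separable across buyers,
and convex functions of total output.

\begin{theorem}[Profit with many buyers]\label{thm:many}
In this environment, there are learning policies $G_i\in\mathcal G(H_i)$
and an incentive compatible, individually rational mechanism whose
expected profit is at least
\[
 \kappa\,\E\Bigl[\max_{x\in X}\Bigl\{\sum_iV_ix_i-c(x)\Bigr\}\Bigr].
\]
The constant is sharp for this class of environments.
\end{theorem}

The extension costs nothing in the constant because
Theorem~\ref{thm:profit}(i) holds at every marginal cost. It therefore
also covers the random opportunity cost that the other buyers create.

\section{Conclusion}

Under screening, the seller's information cannot be fully replaced by the
design of buyer learning. With utility linear in a bounded valuation and
convex costs, it can be replaced up to a universal factor. A designer who
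favors consumers keeps at least half of her objective without disclosing
anything about them. Over all attainable payoff pairs, the exact factor
separating state-dependent from state-independent segmentation is
$1/\kappa$.

The exact factor at a fixed profit weight remains open. For consumer
surplus, our results place it between $7/6$ and $2$. We have also not
addressed consumer surplus with several competing buyers.

\newpage
\section*{\LARGE Appendix}
\appendix

\section{Screening by increments}\label{app:increments}

Fix $G$ and omit it from the notation. The function $(p-z)S(p)$ is upper
semicontinuous on $[z,\infty)$ and vanishes for $p>1$, so its lowest
maximizer exists. The seller can keep the same price when its cost
changes, which gives
\begin{equation}\label{eq:subgradient}
 \pi(z')\ge\pi(z)+(z-z')s(z)\qquad\text{for all }z,z'\ge0 .
\end{equation}
Thus $\pi$ is convex and $\pi(z)=\int_z^\infty s$. Since $s(z)\le S(z)$,
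the difference $C-\pi$ is nonincreasing.

The price $p(z)$ is nondecreasing. Indeed, if $z<z'$ and
$p'=p(z')<p=p(z)$, then
\[
 (p'-z)S(p')=\pi(z')+(z'-z)S(p')\ge(p-z')S(p)+(z'-z)S(p)=\pi(z),
\]
so $p$ is not the lowest maximizer at $z$. It is also left-continuous,
because its left limit at $z$ is optimal at $z$ and is at most $p(z)$.
Finally, when cost falls from $z'$ to $z$, each additional buyer has
posterior mean at least $p(z)$. Hence
\begin{equation}\label{eq:jump}
 t(z)\ge t(z')+\pi(z)\Bigl(1-\frac{s(z')}{s(z)}\Bigr)
 \qquad\text{if }z<z'\text{ and }s(z)>0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:increments}]
Given a menu, let every $y\in[0,1]$ choose from its closure. The chosen
quality $x(y)$ is nondecreasing, and utility is $U(y)=U(0)+\int_0^yx$,
with $U(0)\ge0$. For $\xi\in(0,\bar Q)$, let $P(\xi)$ be the lower
endpoint of $I_\xi=\{y:x(y)\ge\xi\}$, with $P(\xi)=1$ if this set is
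empty. Type $y$ pays $\int_0^{x(y)}P-U(0)$. By Fubini's theorem, profit
and consumer surplus are
\[
 \int_0^{\bar Q}[P(\xi)-c'(\xi)]G(I_\xi)\dd\xi-U(0)
 \quad\text{and}\quad
 \int_0^{\bar Q}C(P(\xi))\dd\xi+U(0).
\]
The first integrand is at most $\pi(c'(\xi))$. Since $p(c'(\xi))$ is
nondecreasing, the tariff with these marginal prices attains this bound
and gives the stated consumer surplus.

Any other optimal menu has $U(0)=0$ and attains the bound for almost every
$\xi$. If $\pi(c'(\xi))>0$, then $P(\xi)$ is an optimal price, so
$C(P(\xi))\le u(c'(\xi))$. If $\pi(c'(\xi))=0$, no mass lies above
$c'(\xi)$, and attaining the bound requires $C(P(\xi))=0$. This proves the
first two formulas. The third follows from
$\max_x\{Vx-c(x)\}=\int_0^{\bar Q}(V-c'(\xi))_+\dd\xi$.

Where $\pi$ is positive and differentiable, the optimal price is unique.
If $c$ is strictly convex, the kinks of $\pi$ correspond to a null set of
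increments, so the seller's tie-breaking does not affect payoffs.
\end{proof}

\section{Replacing segmentation by learning}\label{app:half}

Fix a joint policy $\mu$. Write $S$ and $C$ for the demand and call
function of its aggregate, and $b$ for the top of its support. If $b=0$,
all payoffs are zero, so assume $b>0$. Let
\[
 \Gamma(s):=\min_{0\le y\le b}\{C(y)+sy\},\qquad 0\le s\le1 .
\]
This is the total posterior value of the highest mass $s$ of buyers. Both
$\Gamma$ and the function $R$ in \eqref{eq:RD} are continuous and concave,
and both vanish at zero. Define
\[
 B(y):=\Gamma(D(y))-yD(y),\qquad 0\le y\le b .
\]

\subsection{Properties of the reference demand}

\begin{lemma}[The reference demand]\label{lem:reference}\leavevmode
\begin{enumerate}
 \item[(i)] $\Gamma-R$ is nondecreasing. In particular, $R\le\Gamma$.
 \item[(ii)] $D$ is continuous and nonincreasing on $[0,b]$, with
 $D\ge S$ and $D(0)=1$. For $y\ge R(1)$, we have $R(D(y))=yD(y)$.
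 \item[(iii)] $B\ge0$, $B(b)=0$, and $B(y)\le B(y')+\int_y^{y'}D$
 whenever $y<y'$.
 \item[(iv)] Fix $z\in[0,b)$. Then $s:=s_\mu(z)>0$, and
 $p:=z+\pi_\mu(z)/s$ satisfies
 \[
  p>z,\qquad R(1)\le p\le b,\qquad D(p)=s,\qquad u_\mu(z)\le B(p).
 \]
 The concave function $k(a):=R(a)-za$ has maximum $\pi_\mu(z)$, attained
 at $s$. The function $g(y):=(y-z)D(y)$ has maximum $\pi_\mu(z)$,
 attained at $p$, and is nonincreasing on $[p,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $s<s'$. Let $z$ attain the minimum defining $R(s)$ and let
$y$ attain the minimum defining $\Gamma(s')$. We need
\[
 R(s')+\Gamma(s)\le\pi_\mu(z)+sz+C(y)+s'y .
\]
If $z\le y$, bound the left side by $\pi_\mu(z)+s'z+C(y)+sy$. If $z>y$,
bound it by $\pi_\mu(y)+s'y+C(z)+sz$ and use that $C-\pi_\mu$ is
nonincreasing.

For (ii), the seller can charge $y$ in every segment, so
$\pi_\mu(z)\ge(y-z)S(y)$ for all $z$. Thus $R(S(y))\ge yS(y)$ and
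$D\ge S$. The ratio $R(s)/s$ is continuous and nonincreasing. It is at
most $b$ by (i), and it tends to $b$ as $s\downarrow0$ because $D>0$ on
$[0,b)$. By concavity, it can be constant only on an initial interval,
where it equals $b$. Hence $D=1$ on $[0,R(1)]$. On $[R(1),b]$, $D$ is the
continuous inverse of this ratio restricted to $[D(b),1]$.

For (iii), $\Gamma(D(y))\ge R(D(y))\ge yD(y)$ and $\Gamma(s)\le bs$ give
the first two claims. The concave function $\Gamma(s)-y's$ is maximized at
$S(y')\le D(y')\le D(y)$. Therefore $B(y)\le B(y')+(y'-y)D(y)$. Summing
over finer and finer partitions of $[y,y']$ gives the last claim.

For (iv), a uniform price in $(z,b)$ earns positive profit, so
$\pi_\mu(z)>0$ and $s>0$. Averaging \eqref{eq:subgradient} across segments
gives $R(s)=\pi_\mu(z)+zs=ps$. Hence $R(1)\le p\le b$ and $D(p)\ge s$. The
definitions of $D$ and $R$ imply $g(y)\le k(D(y))$ and $k\le\pi_\mu(z)$.
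Taking $y=p$ yields $D(p)=s$. On $[p,b]$ we have $g=k\circ D$, which is
nonincreasing because $k$ is nondecreasing on $[0,s]$. Finally, the buyers
who purchase under $\mu$ have mass $s$ and pay $ps$ in total. Their total
value is at most $\Gamma(s)$, so $u_\mu(z)\le B(p)$.
\end{proof}

\subsection{Constructing the posterior distribution}

For a closed set $E\subset[0,b]$ containing $b$, put
\[
 e(y):=\min(E\cap[y,b]),\qquad L_E(y):=\frac12\int_y^bD(e(v))\dd v .
\]
This is the call function of a population whose demand equals $D/2$ on
$E$ and is flat across the gaps of $E$. It is convex. Call a price
\emph{blocked} if it belongs to the closure of $[0,b]\setminus E$.

\begin{lemma}[The retained prices]\label{lem:greedy}
There is such a set $E$ for which $L:=L_E$ satisfies $B/2\le L\le C$ on
$[0,b]$ and, at every blocked price $y$,
\begin{equation}\label{eq:blocked}
 \Gamma(a)-ay\le L(y)\qquad\text{for all }a\in[D(y)/2,1].
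\end{equation}
\end{lemma}

\begin{proof}
The set $\{b\}$ satisfies $L_{\{b\}}\le C$, since
$C(y)\ge\Gamma(D(b))-yD(b)=(b-y)D(b)$. Starting from this set, inspect the
grid points $b(1-i/n)$, $i=1,\dots,n$, in decreasing order. Add a point if
the enlarged set still satisfies $L_E\le C$. Let $E_n$ be the final set
and $L_n$ its call function.

Adding a point $y$ leaves the call function unchanged on $[y,b]$ and
replaces it below $y$ by a line with slope $-D(y)/2$. If $y$ was rejected,
there is therefore a $v\in[0,y)$ with $C(v)<L_n(y)+(y-v)D(y)/2$. For
$a\ge D(y)/2$, it follows that
\begin{equation}\label{eq:rejected}
 \Gamma(a)-ay\le C(v)-a(y-v)<L_n(y).
\end{equation}

Along a subsequence, $E_n$ converges in Hausdorff distance to a closed set
$E$ containing $b$. Then $\min(E_n\cap[v,b])\to e(v)$, except possibly at
the countably many points of $E$ that are isolated from the right. By
dominated convergence, $L_n\to L$ uniformly, and so $L\le C$. If
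$y\notin E$, the grid points nearest $y$ are rejected for large $n$.
Taking limits in \eqref{eq:rejected} gives \eqref{eq:blocked} for
$a>D(y)/2$. Continuity of $D$, $\Gamma$, and $L$ extends it to
$a=D(y)/2$ and to all blocked prices.

For the lower bound, fix $y$ and let $y'$ be the smallest point of $[y,b]$
that is blocked or equals $b$. Then $L(y')\ge B(y')$, either by
\eqref{eq:blocked} with $a=D(y')$ or because both sides vanish. Since
$[y,y')\subset E$, Lemma~\ref{lem:reference}(iii) gives
$L(y)=L(y')+\frac12\int_y^{y'}D\ge B(y)/2$.
\end{proof}

We now restore the mean. Let $M(y):=m-\int_0^yD$. Since $D\ge S$, we have
$M\le C$. Also $M(0)=C(0)\ge L(0)$ and $M(b)\le0=L(b)$. Choose $p^*$ with
$M(p^*)=L(p^*)$, and define
\[
 S^*(y):=\begin{cases}
 D(y), & 0\le y\le p^*,\\
 D(e(y))/2, & p^*<y\le b,\\
 0, & y>b.
 \end{cases}
\]
This function is nonincreasing and left-continuous, with $S^*(0)=1$. It is
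thus the demand of a distribution $G^*$ on $[0,b]$. Its call function
$C^*$ equals $M$ on $[0,p^*]$ and $L$ on $[p^*,b]$. Hence $C^*\le C$ and
$C^*(0)=m$, so $G^*$ is a mean-preserving contraction of the aggregate.
Since $S^*(y)\ge D(e(y))/2$ on $[0,b]$, we also have $C^*\ge L$.

\subsection{Proof of Theorem~\ref{thm:half}}

\begin{proof}
By Lemma~\ref{lem:increments}, it suffices to compare payoffs at each
$z\ge0$. Payoffs under $\mu$ vanish for $z\ge b$. Fix $z<b$, take
$s,p,k,g$ from Lemma~\ref{lem:reference}(iv), and write
\[
 \pi:=\pi_\mu(z),\qquad f(a):=\Gamma(a)-za,\qquad T:=f(s)=B(p)+\pi .
\]
Then $T\ge t_\mu(z)$ and $T\ge\pi$. We will find a price $\hat p\ge z$
that, under $G^*$, is at least as profitable as every higher price and
earns at least $\hat\pi:=g(\hat p)/2$. The seller's lowest optimal price
is then at most $\hat p$, so $u_{G^*}(z)\ge L(\hat p)$ and
$\pi_{G^*}(z)\ge\hat\pi$. It will remain to show that
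\begin{equation}\label{eq:goal}
 L(\hat p)\ge B(p)/2,\qquad L(\hat p)+\hat\pi\ge T/2,\qquad
 \hat\pi\ge\pi/4 .
\end{equation}

Put $E^*:=E\cup[0,p^*]$, and first suppose $p\in E^*$. If $p\le p^*$, this
price earns $\pi$, and no price earns more. If $p>p^*$, it earns $\pi/2$,
and no higher price earns more. Take $\hat p=p$. Then \eqref{eq:goal}
follows from $L\ge B/2$.

\paragraph{A gap.}
Otherwise, let $(p_-,p_+)$ be the component of $[0,b]\setminus E^*$
containing $p$. Then $p_-\ge p^*$, $p_+\in E$, and every price in
$[p_-,p_+]$ is blocked. Set
\[
 \sigma:=D(p_+)/2\le s/2,\qquad
 \rho:=\sigma(p_+-z)=g(p_+)/2,\qquad A:=L(p_+)+\rho .
\]
The price $p_+$ earns $\rho$. Prices inside the gap sell the same quantity
for less, and a price $y\in(p_+,b]$ earns at most $g(y)/2\le\rho$. Also
$S^*(p_-)\ge D(p_-)/2$. We may therefore take $\hat p=p_-$ if
$g(p_-)/2>\rho$, and $\hat p=p_+$ otherwise. In both cases,
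\[
 \rho\le\hat\pi\le\pi/2,\qquad L(\hat p)\ge L(p_+),\qquad
 L(\hat p)+\hat\pi\ge A .
\]

On $[p_-,p_+]$ we have $L(y)=A-\sigma(y-z)$. Thus \eqref{eq:blocked}
becomes
\begin{equation}\label{eq:gap}
 f(a)\le A+(a-\sigma)(y-z)
 \qquad\text{for }y\in[p_-,p_+],\ a\in[D(y)/2,1].
\end{equation}
Since $L$ is convex, the line $A-\sigma(y-z)$ lies below $L\le C$ on all
of $[0,b]$. The definition of $\Gamma$ then gives $f(\sigma)\ge A$.
Moreover, $k(\sigma)\le k(2\sigma)=2\rho\le f(2\sigma)$. By
Lemma~\ref{lem:reference}(i), $k(s)-k(\sigma)\le f(s)-f(\sigma)$. These
facts and concavity of $f$ yield
\begin{equation}\label{eq:two}
 \pi\le2\rho+T-A,\qquad
 f(\sigma+s/2)\ge\frac{f(2\sigma)+f(s)}2\ge\rho+T/2 .
\end{equation}

\paragraph{Consumer surplus.}
Apply \eqref{eq:gap} with $y=p$ and $a=\sigma+s/2$. Together with
\eqref{eq:two}, this gives $\rho+T/2\le A+\pi/2$. Hence
$L(p_+)\ge(T-\pi)/2=B(p)/2$, which proves the first inequality in
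\eqref{eq:goal}.

\paragraph{Total surplus and profit.}
Since $g(p_-)/2\le\hat\pi\le g(p)/2$, there is an $r\in[p_-,p]$ with
$g(r)/2=\hat\pi$. Take $r=p_-$ when $\hat p=p_-$. Write $a_r:=D(r)/2$.
Then $a_r\ge s/2$, $r\ge z$, and $a_r(r-z)=\hat\pi$.

Suppose $a_r\ge s$. Some $y\in[r,p]$ has $D(y)/2=s$, and hence
$s(y-z)=g(y)/2\le\pi/2$. By \eqref{eq:gap}, $T\le A+\pi/2$. Since
$\pi\le T$, we obtain $A\ge T/2$. By \eqref{eq:two}, we also obtain
$\pi\le4\rho$. These give the remaining inequalities in \eqref{eq:goal}.

Suppose instead that $a_r<s$. Taking $y=r$ and $a=s$ in \eqref{eq:gap}
gives $T\le A+s(r-z)\le A+2\hat\pi$. Thus
$\pi\le2\rho+2\hat\pi\le4\hat\pi$ by \eqref{eq:two}. If $\hat p=p_-=r$,
concavity and \eqref{eq:gap} give
\[
 T/2\le(a_r/s)f(s)\le f(a_r)\le L(r)+\hat\pi ,
\]
as required. If $\hat p=p_+$, then $\hat\pi=\rho$. Let
$a:=\max\{a_r,\sigma+s/2\}\le s$. Since $a-\sigma\le a_r$,
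\eqref{eq:gap} at $y=r$ gives $f(a)\le A+\rho$. Concavity,
\eqref{eq:two}, and $T\ge\pi\ge2\rho$ give
\[
 f(a)\ge\min\{f(\sigma+s/2),f(s)\}\ge\rho+T/2 .
\]
Therefore $A\ge T/2$, completing the proof.
\end{proof}

\section{Surplus extraction}\label{app:profit}

\subsection{Proof of Theorem~\ref{thm:profit}(i) and (ii)}

\begin{proof}
Let $w$ attain the maximum in \eqref{eq:kappa}, and put
$d:=-\log(1-\kappa w)$. Since $1-\kappa w=e^{-w}(2-e^{-w})$ lies in
$(e^{-w},1)$, we have $0<d<w$.

First assume that $H$ has a positive Lipschitz density $f$ on $[0,1]$, and
write $S=S_H$ and $C=C_H$. For $v\in[0,1)$ and any real $z<v$, define
\[
 T_z(v):=\int_v^1(y-z)f(y)\dd y,\qquad
 h_z(v):=-\frac{T_z'(v)}{T_z(v)}=\frac{f(v)}{S(v)+C(v)/(v-z)} .
\]
Here $T_z(v)$ is the gain from trade at cost $z$ with valuations above
$v$. Its decay rate $h_z(v)$ is decreasing in $z$.

\paragraph{The coordinate.}
Set $v(\theta)=\theta$ for $\theta\le0$, and for $\theta>0$ let
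\begin{equation}\label{eq:delay}
 v'(\theta)=\frac1{h_{v(\theta-d)}(v(\theta))}
 =\frac1{f(v(\theta))}
 \left[S(v(\theta))+\frac{C(v(\theta))}{v(\theta)-v(\theta-d)}\right].
\end{equation}
We solve this equation successively on $[jd,(j+1)d]$, $j=0,1,\dots$.
Suppose $v$ is continuous, strictly increasing, and below one up to $jd$.
On the next interval, the lagged term is a known continuous function. The
right side is positive and locally Lipschitz in $v(\theta)$, so a strictly
increasing local solution exists. For small $\epsilon>0$, the difference
$v(\theta)-v(\theta-d)$ is at least $v(jd)-v(jd+\epsilon-d)>0$ until
$jd+\epsilon$, and at least $v(jd+\epsilon)-v(jd)>0$ afterward. Hence $v'$
is bounded by a constant times $1-v$ on this interval. The solution stays
below one and extends across it. Finally,
$v'\ge(1-v)\min f/\max f$, so $v$ maps $[0,\infty)$ onto $[0,1)$.

\paragraph{The policy.}
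Draw a public label $U$ uniformly from $[0,w)$, independently of $V$. The
buyer learns which cell $[v(U+jw),v(U+(j+1)w))$, $j\in\mathbb Z$, contains
$V$. This defines a state-independent policy $\mu$.

Fix $z\in[0,1)$ and let $\theta_z:=v^{-1}(z)$. Put
$F(x):=T_z(v(\theta_z+x))/C(z)$, with $F(0)=1$. Then $F'=-\eta F$, where
\[
 \eta(x)=\frac{h_z(v(\theta_z+x))}{h_{v(\theta_z+x-d)}(v(\theta_z+x))} .
\]
The lagged value $v(\theta_z+x-d)$ is below $z$ exactly when $x<d$. Hence
\begin{equation}\label{eq:crossing}
 \eta\le1\text{ on }(0,d),\qquad\eta\ge1\text{ on }(d,\infty).
\end{equation}

The distance $X$ from $\theta_z$ to the next point of $U+w\mathbb Z$ is
uniform on $[0,w]$. Charging the mean valuation of the cell starting at
$v(\theta_z+X)$ earns at least $C(z)[F(X)-F(X+w)]$. Averaging over $X$
gives
\begin{equation}\label{eq:tent}
 \frac{\pi_\mu(z)}{C(z)}\ge\int_0^{2w}\phi(x)\eta(x)F(x)\dd x,
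 \qquad\phi(x):=\Bigl(1-\frac{|x-w|}w\Bigr)_+ .
\end{equation}

\paragraph{Comparison with exponential decay.}
Let $\psi(x):=\int_x^\infty e^{x-y}\phi(y)\dd y$. Then $\psi'=\psi-\phi$,
$\psi(2w)=0$, and $\psi(0)=(1-e^{-w})^2/w=\kappa$. On $[0,w]$, solving
this linear equation gives $\psi-\phi=(1-e^{x-d})/w$. On $[w,2w]$, we have
$\psi\le\phi$ because $\phi$ is nonincreasing after $w$. Thus $\phi-\psi$
is nonpositive before $d$ and nonnegative after it. Using
$\int_0^{2w}(\psi F)'=-\kappa$ and \eqref{eq:crossing},
\[
 \int_0^{2w}\phi\eta F-\kappa
 =\int_0^{2w}\bigl[\phi\eta F+(\psi F)'\bigr]
 =\int_0^{2w}(\phi-\psi)(\eta-1)F\ge0 .
\]
With \eqref{eq:tent}, this proves (i) for such priors. The case $z\ge1$
is trivial.

\paragraph{General priors.}
Take priors $H_n$ with positive Lipschitz densities converging weakly to
$H$, and let $\mu_n$ be their policies. By compactness, a subsequence
converges weakly to some $\mu$. The map $G\mapsto C_G$ is continuous from
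the weak topology to the uniform norm. Hence the violation
\[
 \max_{y\in[0,1]}[C_G(y)-C_H(y)]_++|C_G(0)-m|
\]
is continuous in $G$ and tends to zero uniformly on $\mathcal G(H_n)$. It
follows that $\mu(\mathcal G(H))=1$.

The map $G\mapsto\pi_G(z)$ is also continuous. If $G$ and $G'$ are at
L\'evy distance less than $\delta$, then
$S_{G'}(p-\delta)\ge S_G(p)-\delta$, and so
$\pi_{G'}(z)\ge\pi_G(z)-2\delta$. The inequality in (i) therefore passes
to the limit.

Finally, Lemma~\ref{lem:increments} gives $\Pi(\mu)\ge\kappa\FB$ for every
technology. Some $G\in\mathcal G(H)$ earns at least this average, which
proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

\begin{proof}
We first describe the mechanism of \citet{Myerson} in a form that allows
atoms and gaps. Fix $G_1,\dots,G_n$ and define
$Z_i:=\sup\{z\ge0:p_{G_i}(z)\le Y_i\}$, with $\sup\varnothing=0$. For
$z>0$, left-continuity gives $\{Z_i\ge z\}=\{Y_i\ge p_{G_i}(z)\}$.
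Consequently,
\begin{equation}\label{eq:virtual}
 \E[(Z_i-z)_+]=\pi_{G_i}(z),\qquad
 \E[Z_i1_{\{Z_i\ge z\}}]=p_{G_i}(z)s_{G_i}(z).
\end{equation}
The first identity also holds at $z=0$.

Let $\Psi(Z):=\max_{x\in X}\{Z\cdot x-c(x)\}$. Choose a measurable
maximizer with $x_i=0$ whenever $Z_i=0$. This is possible because $X$ is
downward closed and $c$ is nondecreasing. Each $x_i$ is nondecreasing in
$Z_i$, and hence in $Y_i$. Charge, for each increment that buyer $i$
receives, the infimum of the reports that would obtain it. The mechanism
is incentive compatible and individually rational.

Given the other reports, an increment is received on an event
$\{Z_i\ge z\}$ with $z>0$, or on an increasing union of such events. By
\eqref{eq:virtual}, its expected payment equals the expectation of $Z_i$
on that event. Expected profit is therefore $\E[\Psi(Z)]$.

Now draw the $G_i$ independently from the policies in
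Theorem~\ref{thm:profit}(i). Let $I_1,\dots,I_n$ be independent Bernoulli
variables with mean $\kappa$, independent of valuations. The $Z_i$ are
independent and nonnegative, and
\[
 \E[(Z_i-z)_+]\ge\kappa C_{H_i}(z)=\E[(I_iV_i-z)_+]
 \qquad\text{for all }z\ge0 .
\]
In each coordinate, $\Psi$ is nondecreasing, convex, and Lipschitz, and so
is a constant plus a nonnegative mixture of these hinge functions.
Replacing one coordinate at a time gives
$\E[\Psi(Z)]\ge\E[\Psi(I_1V_1,\dots,I_nV_n)]$.

Given $V$, let $x$ be a first-best allocation. The allocation $(I_ix_i)_i$
is feasible. Adding coordinates in order and using supermodularity,
\[
 c((I_ix_i)_i)\le\sum_iI_i
 \bigl[c(x_1,\dots,x_i,0,\dots,0)-c(x_1,\dots,x_{i-1},0,\dots,0)\bigr].
\]
Its expected cost is thus at most $\kappa c(x)$, and its expected value is
$\kappa V\cdot x$. Hence $\E[\Psi(Z)]\ge\kappa\E[\Psi(V)]$. Some
realization of $(G_i)_i$ attains at least this average. Sharpness follows
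from the case $n=1$, proved in Appendix~\ref{app:scales}.
\end{proof}

\section{Sharpness}\label{app:sharp}

\subsection{Widely dispersed valuations}\label{app:scales}

Fix $q\in(0,1)$ and an integer $N\ge1$, and put $\ell:=q^N$. Let $\tau$ be
the measure on $\{1,q,\dots,q^N\}$ with $\tau([q^j,1])=q^{-j}$. Its total
mass is $1/\ell$, and
\[
 \tau([x,1])\le1/x\quad\text{for }0<x\le1,\qquad
 \tau((x,1])\ge q/x\quad\text{for }\ell\le x<1 .
\]
Set $\epsilon_n:=\ell^{n+1}$. Let $H_n$ put probability
$\epsilon_n\xi^{-n}\tau(\{\xi\})$ on the valuation $\xi^n$, for each atom
$\xi$ of $\tau$, and the remaining probability on zero. For $0<x\le1$,
\begin{equation}\label{eq:scaledcall}
 \frac{C_{H_n}(x^n)}{\epsilon_n}
 =\int\bigl(1-(x/\xi)^n\bigr)_+\,\tau(\dd\xi)\ \uparrow\ \tau((x,1]).
\end{equation}

\begin{lemma}[Profit comes from one scale]\label{lem:scales}
For any $G_n\in\mathcal G(H_n)$, there are a subsequence and a finite
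measure $\tau'$ on $[0,1]$ such that, for every $x\in(0,1]$,
\[
 \tau'([x,1])\le\min\{1/x,1/\ell\},\qquad
 \limsup_n\frac{\pi_{G_n}(x^n)}{\epsilon_n}
 \le h(x):=\max_{\xi\in[x,1]}\tau'(\{\xi\}).
\]
\end{lemma}

\begin{proof}
Let $\tau_n$ be the image of $yG_n(\dd y)/\epsilon_n$ under
$y\mapsto y^{1/n}$. Its mass is $1/\ell$, so a subsequence converges
weakly to some $\tau'$. For $0<x''<x'<x$, feasibility gives
\[
 \bigl(1-(x''/x')^n\bigr)\tau_n((x',1])
 \le C_{G_n}((x'')^n)/\epsilon_n\le1/x'' .
\]
The portmanteau theorem and $x''\uparrow x$ give the first bound.

Write the optimal price at cost $x^n$ as $\xi_n^n$, with $\xi_n\in[x,1]$.
Along any further subsequence with $\xi_n\to\xi$, and for any $\delta>0$,
\[
 \frac{\pi_{G_n}(x^n)}{\epsilon_n}
 \le\int_{[\xi_n,1]}(\xi_n/\zeta)^n\,\tau_n(\dd\zeta)
 \le\tau_n([\xi-\delta,\xi+\delta])+o(1).
\]
Taking upper limits and then letting $\delta\downarrow0$ gives the second
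bound.
\end{proof}

For any $\lambda>0$, the function $h$ takes finitely many values of at
least $\lambda$. List these \emph{records} as $m_1<\dots<m_J$. As $x$
decreases, they are first attained at atoms $x_1>\dots>x_J$ of $\tau'$.
With $M_j:=m_1+\dots+m_j$, the lemma gives
\begin{equation}\label{eq:records}
 M_j\le\min\{1/x_j,1/\ell\}.
\end{equation}

\begin{proof}[Proof of sharpness in Theorem~\ref{thm:profit}]
Use the prior $H_n$ and the cost $x^{n+1}/(n+1)$ on $[0,2]$. By
\eqref{eq:scaledcall}, $\lim_n\FB/\epsilon_n\ge q\log(1/\ell)$. Choose
$G_n$ whose profit is within $\epsilon_n/n$ of the supremum. By
Lemmas~\ref{lem:increments} and~\ref{lem:scales} and the reverse Fatou
inequality, $\limsup\Pi(G_n)/\epsilon_n\le\int_0^1h$ along a subsequence.

Take $\lambda=1$. If there are no records, then $\int_0^1h\le1$. Otherwise
put $m_0:=0$ and $\gamma_j:=m_j/M_j$. By \eqref{eq:records} and summation
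by parts,
\[
 \int_0^1h\le1+\sum_{j=1}^J\frac{m_j-m_{j-1}}{M_j}
 =1+\gamma_J+\sum_{j<J}\gamma_j\gamma_{j+1}
 \le3+\sum_{j=2}^J\gamma_j^2 .
\]
For $j\ge2$, we have $\gamma_j=1-M_{j-1}/M_j$, so the definition of
$\kappa$ gives $\gamma_j^2\le\kappa\log(M_j/M_{j-1})$. Since $M_1\ge1$,
it follows that $\int_0^1h\le3+\kappa\log(1/\ell)$. The limiting ratio of
optimal profit to $\FB$ is therefore at most
\[
 \frac{3+\kappa\log(1/\ell)}{q\log(1/\ell)} .
\]
Taking $q$ close to one and then $N$ large makes this less than any
$r>\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}(ii)]
Fix $r>1/4$ and choose $q$ with $\lambda:=rq>1/4$. Suppose that, for every
$n$, some $G_n\in\mathcal G(H_n)$ has $\pi_{G_n}\ge rC_{H_n}$ at all
costs. Then $h(x)\ge\lambda/x$ on $[\ell,1)$. Keep the records with
$x_j\ge\ell$, and let $J$ be their number. We have $x_1=1$, $M_1\le1$, and
$m_J=h(\ell)\ge\lambda/\ell$. For $j<J$, letting $x\downarrow x_{j+1}$
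gives $m_j\ge\lambda/x_{j+1}\ge\lambda M_{j+1}$.

The ratios $b_j:=M_{j+1}/M_j>1$ therefore satisfy $\lambda b_1\le1$ and,
for $j\ge2$,
\[
 \lambda b_j\le1-1/b_{j-1}\le b_{j-1}/4 .
\]
Hence $1<b_j\le4(4\lambda)^{-j}$. This bounds $J$ by a constant $J_0$ that
depends only on $\lambda$. But then $\lambda/\ell\le M_J\le4^{J_0}$, which
is false for large $N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}(i)}

\begin{proof}
Fix $r\in(1/2,1)$ and an integer $n\ge2$ with $r[r/(1-r)]^{n-1}>1$. Let
$H$ have valuations $v_i:=1-i/n$, with
$\Pr(V\ge v_i)=S_i:=\epsilon^{n-i}$ for $i=0,\dots,n$. For $i\ge1$, put
$U_i:=C_H(v_i)=(1+o(1))S_{i-1}/n$, where $\epsilon\downarrow0$.

Suppose that along a sequence $\epsilon\downarrow0$ there are feasible
distributions with $t(z)\ge rC_H(z)$ for all $z\ge0$. We pass to
subsequences as needed. Let $y_i:=\lim\pi(v_i)/U_i\le1$.

For $z\in(v_1,1)$, we have $r(1-z)S_0\le t(z)\le(1-z)s(z)$. Thus at least
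$rS_0$ buyers accept a price of at least $z$. Letting $z\uparrow1$ gives
$\pi(v_1)\ge rU_1$, so $y_1\ge r$.

Fix $1\le i<n$. For $\alpha\in[0,1]$, let $z_\alpha:=v_i-\alpha U_i/S_i$.
For small $\epsilon$, $C_H(z_\alpha)=(1+\alpha)U_i$. By Helly's theorem,
we may assume that $x(\alpha):=\lim s(z_\alpha)/S_i$ exists. Since
$\pi(v_{i+1})\ge(z_\alpha-v_{i+1})s(z_\alpha)$, we have
$x(\alpha)\le y_{i+1}$. Also,
\begin{equation}\label{eq:chain}
 r(1+\alpha)\le\frac{t(z_\alpha)}{U_i}
 \le1+\alpha\frac{s(z_\alpha)}{S_i},
\end{equation}
because $Y-z_\alpha\le(Y-v_i)_++v_i-z_\alpha$. It follows that
$\alpha^*:=\inf\{\alpha:x(\alpha)>0\}\le(1-r)/r<1$.

Take $\alpha'\in(\alpha^*,1]$. If $\alpha^*>0$, take $\alpha<\alpha^*$ and
$z=z_\alpha$. If $\alpha^*=0$, take $\alpha=0$ and $z=v_i+\sqrt\epsilon$,
for which $s(z)\le U_i/\sqrt\epsilon$ and $C_H(z)=(1-o(1))U_i$. In either
case, $s(z)/s(z_{\alpha'})\to0$ and $\liminf t(z)/U_i\ge r(1+\alpha)$.
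Using \eqref{eq:jump}, \eqref{eq:chain}, and
$\pi(z_{\alpha'})\ge\pi(v_i)$, we obtain
\[
 r(1+\alpha)+y_i\le1+\alpha'y_{i+1}.
\]
Letting $\alpha$ and $\alpha'$ approach $\alpha^*$ gives
\[
 y_i\le1-r+\alpha^*(y_{i+1}-r)
 \le\max\Bigl\{1-r,\ \frac{1-r}ry_{i+1}\Bigr\}.
\]
Since $y_1\ge r>1-r$, induction yields $y_n\ge r[r/(1-r)]^{n-1}>1$, a
contradiction.
\end{proof}

\subsection{Consumer surplus}

\begin{proof}[Proof of the remaining claims in Proposition~\ref{prop:limits}]
Fix $\omega\in(0,1]$ and an integer $K\ge1$, and let $\delta:=\omega/K$.
For small $\epsilon$, put $a_k:=\epsilon^{2k}$, $z_k:=\epsilon^{2k+1}$,
and $\eta:=\epsilon^{2K+1}$. The prior assigns probability $\eta$ to
valuation one, $\delta\eta/a_k$ to $a_k$ for $k=1,\dots,K$, and the rest
to zero.

\paragraph{A joint policy.}
Pool the buyers with valuation one with some buyers with valuation zero to
form a top group whose conditional demand on $(1-\epsilon,1]$ is
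\[
 \min\Bigl\{1,\frac{\epsilon}{e(p-1+\epsilon)}\Bigr\}.
\]
This is a rescaling of the distribution in \citet{CSz}. It is feasible
because every distribution on $[0,1]$ is a contraction of the distribution
on $\{0,1\}$ with the same mean. The group has mass between $\eta$ and
$\eta/(1-\epsilon)$. All other buyers learn their valuations.

Segment $k$ contains the buyers at $a_k$ and a random sample of mass
$(1-\epsilon)\delta\eta$ from the top group. One more segment contains
everyone else. At cost $1-\epsilon$, the whole top group purchases and has
average rent $\epsilon/e$. At any cost up to $z_k$, the price $a_k$ earns
at least $(1-\epsilon)\delta\eta$ in segment $k$, and no higher price
earns more. Hence
\begin{equation}\label{eq:jointexample}
 u_\mu(1-\epsilon)\ge\eta\epsilon/e,\qquad
 u_\mu(z_k)\ge(k\delta-o(1))\eta\quad\text{for }k=0,\dots,K.
\end{equation}

\paragraph{Single markets.}
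Take any feasible distributions along a sequence $\epsilon\downarrow0$.
Pass to a subsequence on which $x:=\lim s(1-\epsilon)/\eta$ exists, as do
the limits $u_k,\pi_k,t_k$ of $u(z_k)/\eta$, $\pi(z_k)/\eta$, and
$t(z_k)/\eta$. Any mass $s$ of buyers has total posterior value at most
$\eta+a_1s$. Thus $x\le1$. We also have $\pi_k\ge x$, and
$t_k\le1+k\delta$ because $t\le C_H$.

If the markup at cost $1-\epsilon$ is $\Delta>0$, seller optimality bounds
demand at a higher price $y$ by $s(1-\epsilon)\Delta/(y-1+\epsilon)$.
Integrating gives
\begin{equation}\label{eq:top}
 u(1-\epsilon)\le s(1-\epsilon)\Delta\log(\epsilon/\Delta)
 \le s(1-\epsilon)\epsilon/e .
\end{equation}
The outer inequality also holds when $\Delta=0$.

Assume that the ratios $s(z_{k-1})/s(z_k)$ converge, reading $0/0$ as one.
Say that there is a \emph{jump} at $k$ if the limit is zero. By
\eqref{eq:jump}, a jump at $k$ implies
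\begin{equation}\label{eq:jumpcost}
 u_{k-1}+2x\le t_{k-1}+\pi_k\le t_k\le1+k\delta .
\end{equation}
If there is no jump, then $s(z_K)=O(s(z_0))=O(\eta/\epsilon)$ by Markov's
inequality. In that case $a_1s(z_K)=o(\eta)$, so
\begin{equation}\label{eq:nojump}
 u_K+x\le t_K\le1 .
\end{equation}

\paragraph{All technologies.}
Let $(\sqrt5-1)/2<r<1$. We can choose $\omega\le1$ with
$(1-r)/r<\omega<(2r-1)/(1-r)$, and then $K$ with
$(1-r)\omega+\delta<2r-1$. Suppose $u\ge ru_\mu$ at all costs along the
sequence. By \eqref{eq:jointexample} and \eqref{eq:top}, $x\ge r$ and
$u_k\ge rk\delta$. A jump would give $2r-1\le(1-r)\omega+\delta$ by
\eqref{eq:jumpcost}. The absence of a jump would give $r\omega+r\le1$ by
\eqref{eq:nojump}. Both are false, proving part (iii).

\paragraph{A given technology.}
Take $K=1$ and $\omega=1/3$. Let marginal cost be $z_1$ for the first unit
of quality and $1-\epsilon$ for the next $2e/\epsilon$ units. By
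\eqref{eq:jointexample}, the joint policy gives consumer surplus at least
$(7/3-o(1))\eta$. By \eqref{eq:top}, a single market gives at most
$(2x+u_1+o(1))\eta$. Without a jump, $2x+u_1\le1+x\le2$. With a jump,
$x\le2/3$ and $u_1\le4/3-x$, so again $2x+u_1\le2$. Hence
$\limsup W_H(0)/W_H^{\mathrm{SD}}(0)\le6/7$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix a joint policy $\mu$, and note that $\TS(\mu)\le\FB$. Take $G^*$ from
Theorem~\ref{thm:half} and $G'$ from Theorem~\ref{thm:profit}(ii).

For $\beta\le1$, the objective equals $(1-\beta)\CS+\beta\TS$, so $G^*$
attains at least half of its value under $\mu$. For $\beta\ge1$,
\[
 \CS(G')+\beta\Pi(G')\ge\beta\kappa\FB
 \ge\kappa[\CS(\mu)+\beta\Pi(\mu)].
\]
Since $\kappa<1/2$, this proves part (ii).

For part (i), use $G'$ alone if $\CS(\mu)=0$. Otherwise, assign buyers
independently of their valuations to $G^*$ with probability
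$\lambda:=\kappa\CS(\mu)/\CS(G^*)\le2\kappa<1$, and to $G'$ with the
remaining probability. Consumer surplus is at least $\kappa\CS(\mu)$, and
profit is
\[
 \lambda\TS(G^*)-\kappa\CS(\mu)+(1-\lambda)\Pi(G')
 \ge\kappa\TS(\mu)-\kappa\CS(\mu)=\kappa\Pi(\mu).
\]

For sharpness, fix $r>\kappa$ and take the finite prior and power cost
from Appendix~\ref{app:scales}, for which
$P:=\sup_{G\in\mathcal G(H)}\Pi(G)<r\FB$. Full public revelation earns
$\FB$, while no state-independent policy earns more than $P$. Thus part
(i) fails with $r$ in place of $\kappa$. Moreover,
$W_H(\beta)\le\FB+\beta P$ and $W_H^{\mathrm{SD}}(\beta)\ge\beta\FB$, so
$W_H(\beta)<rW_H^{\mathrm{SD}}(\beta)$ for all sufficiently large $\beta$.
\end{proof}

\end{document}
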